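\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{a4wide}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bS}{{\bf S}}\newcommand{\bT}{{\bf T}}\newcommand{\bX}{{\bf X}}
\newcommand{\bD}{{\bf D}}\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}
\newcommand{\bM}{{\bf M}}\newcommand{\bR}{{\bf R}}\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}\newcommand{\bJ}{{\bf J}}\newcommand{\bW}{{\bf W}}
\newcommand{\bu}{{\bf u}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ft}{\mathsf{t}}\newcommand{\fs}{\mathsf{s}}\newcommand{\fh}{\mathsf{h}}
\newcommand{\fa}{\mathsf{a}}\newcommand{\fb}{\mathsf{b}}\newcommand{\fc}{\mathsf{c}}
\newcommand{\fj}{\mathsf{j}}\newcommand{\fw}{\mathsf{w}}
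\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\newcommand{\rE}{{\rm E}}\newcommand{\rP}{{\rm P}}\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bf Real eigenvalues of the random matrix $\bS^{-1}\bT$ with indefinite factors: limiting distribution and CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral theory of Fisher matrices and of the matrix $\bS^{-1}\bT$ relies on the positivity of one factor, which makes the eigenvalues real. We treat the case where both factors may be indefinite. Here $\bT$ is a bounded non-random $p\times p$ Hermitian matrix and $\bS$ is a sample covariance matrix whose $n$ observations carry bounded weights of either sign. The entries are i.i.d.\ with four moments, and $p/n\to y\in(0,1)$. For entries with a bounded density, we prove that the eigenvalues have a limiting distribution in the plane, and that the nonzero eigenvalues which are exactly real have a limiting density $|g|$, with $g$ given by one scalar equation. If $\bT$ and the weights have no outliers, then, with no density assumption, a fixed complex neighbourhood of each compact interval where $g\ne0$ eventually contains only real eigenvalues. If in addition the entries satisfy a Poincar\'e inequality and have the Gaussian fourth moment, smooth linear statistics of these real eigenvalues obey a central limit theorem without normalization. The method also shows that the product of a Wigner matrix and a diagonal sign matrix $\bJ$ with $p^{-1}\tr\bJ\to\varrho\in(0,1)$ eventually has exactly $\tr\bJ$ real eigenvalues. This is an exact form of a prediction of Feinberg and Riser.
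\end{abstract}

\section{Introduction}

For two $p\times p$ Hermitian matrices $\bS$ and $\bT$, the eigenvalues $(\lambda_j)$ of $\bS^{-1}\bT$ are the roots of $\det(\bT-z\bS)=0$. Many procedures of multivariate analysis are based on linear spectral statistics (LSS) $\sum_jf(\lambda_j)$ of such roots, and their large-dimensional theory is well developed. \citet{W80} found the limiting spectral distribution (LSD) of the standard Fisher matrix. \citet{BS04} proved a central limit theorem (CLT) for LSS of sample covariance matrices, and \citet{Z12} did so for standard Fisher matrices. \citet{ZBY13} obtained the LSD and the CLT for $\bS^{-1}\bT$ when $\bS$ is a sample covariance matrix and $\bT$ is non-negative, possibly singular. This led to the CLT for general Fisher matrices in \citet{ZBY17}.

In all these works one factor is positive, so that the product is similar to a Hermitian matrix. Yet many estimates of covariance structure are indefinite. Examples are the difference of two sample covariance matrices and the MANOVA estimators of variance components \citep{FJ19}. The ratio of two such matrices is no longer similar to a Hermitian matrix in general. Some of its eigenvalues are real and the others come in conjugate pairs. One then has to ask how many are real, where they lie, and how they fluctuate.

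Linear algebra gives a lower bound: there are at least as many real eigenvalues as the absolute value of the signature of $\bS$ \citep{GLR05}. So their number can be of order $p$, whereas it is of order $\sqrt p$ for a real Gaussian matrix \citep{EKS94}. \citet{Wo12} analysed a random model in which one factor has a single negative eigenvalue. \citet{FR21,FR22} studied the product of a GUE matrix and a sign matrix with positive proportions of both signs. Using planar diagrams and simulations, they predicted the densities of the real and of the non-real eigenvalues, and found that the lower bound gives the limiting proportion of real ones. Related non-Hermitian products are considered by \citet{BH20} and \citet{BP26}. We know of no rigorous determination of the real spectrum when both factors have positive proportions of eigenvalues of each sign. An LSD in the plane would not suffice, since it cannot tell a real eigenvalue from a nearly real one.

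In this paper we answer the three questions for $\bS^{-1}\bT$, where $\bT$ is Hermitian and $\bS$ is a sample covariance matrix with weights of either sign. The equation of \citet{ZBY13} has a natural extension to this model. Solved on the real axis, it produces a function $g$ that may change sign. For entries with a bounded density, $|g|$ is the limiting density of the nonzero real eigenvalues (Theorem~\ref{thm1}), and their proportion can exceed the signature bound. In the absence of outliers, no non-real eigenvalue approaches the set $\{g\neq0\}$ (Theorem~\ref{thm2}). Under a further Poincar\'e inequality and a fourth moment condition, the real eigenvalues in this set satisfy a CLT (Theorem~\ref{thm3}). Proposition~\ref{prop} gives the real spectrum of the model of Feinberg and Riser, for Wigner matrices with four moments and unequal proportions of signs.

The main step is Lemma~\ref{lem:null}. It shows that, in the free limit, the quadratic form of $\bS$ takes one explicit value on all approximate null vectors of $\bT-x\bS$. This is expressed by a polynomial inequality, which strong asymptotic freeness transfers to finite matrices. No local law is needed. Several ideas come from earlier work. Spectral points of definite type are studied by \citet{LMM97}. The use of centred resolvents in a free product follows \citet{HL00} and \citet{BL01}. For bulk eigenvectors of deformed Wigner matrices, the analogous value of a quadratic form was obtained from local laws by \citet{CEHK23}. Our lower bound for determinants uses a small part of the randomness as a regularizer, in the spirit of \citet{Sn02}.

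Section~\ref{sec:main} states the results. Sections~\ref{sec:p1}--\ref{sec:p3} prove them, using the lemmas of Section~\ref{sec:lem}.

\section{Main results}\label{sec:main}

Let $\bX=(\xi_{jk})$ be a $p\times n$ matrix with columns $\bxi_1,\dots,\bxi_n$, let $\bD={\rm diag}(d_1,\dots,d_n)$ be real and non-random, and put
\[
\bS=\frac1n\sum_{k=1}^nd_k\bxi_k\bxi_k^*=\frac1n\bX\bD\bX^* .
\]
Let $\bT$ be a non-random $p\times p$ Hermitian matrix. No sign condition is imposed on $\bD$ or $\bT$, and $\bT$ may be singular. The eigenvalues $\lambda_j$ of $\bS^{-1}\bT$ are the roots of $\det(\bT-z\bS)$, counted with multiplicity. We keep this definition if $\bS$ happens to be singular. If the polynomial vanishes identically, sums over eigenvalues are set to zero.

\begin{description}
\item[Assumption 1] The $\xi_{jk}$, $j,k\ge1$, are i.i.d.\ with $\rE\xi_{11}=0$, $\rE|\xi_{11}|^2=1$ and $\rE|\xi_{11}|^4<\infty$. Either they and $\bT$ are real, and we set $\kappa=2$; or they are complex with i.i.d.\ real and imaginary parts, and we set $\kappa=1$.
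\item[Assumption 1$^*$] Assumption 1 holds and $\Re\xi_{11}$ has a bounded density.
\item[Assumption 1$^{**}$] Assumption 1 holds, $\rE|\xi_{11}|^4=1+\kappa$, and $\xi=\Re\xi_{11}$ satisfies a Poincar\'e inequality $\Var\phi(\xi)\le C\,\rE\phi'(\xi)^2$.
\item[Assumption 2] The norms of $\bT$ and $\bD$ are bounded. Their empirical spectral distributions (ESD) tend to $H$ and $K$, where $H$ is not a point mass and $K(\{0\})=0$.
\item[Assumption 2$^*$] Assumption 2 holds, and the largest distance from an eigenvalue of $\bT$ (resp.\ $\bD$) to the support of $H$ (resp.\ $K$) tends to zero.
\item[Assumption 3] $p/n\to y\in(0,1)$ as $n\to\infty$.
\end{description}
Gaussian entries satisfy both Assumptions 1$^*$ and 1$^{**}$.

Write $m_H(\omega)=\int(t-\omega)^{-1}dH(t)$. For real $x$, consider the equation
\begin{equation}\label{eq:omega}
\omega=\int\frac{xu}{1-xyu\,m_H(\omega)}\,dK(u).
\end{equation}
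Let $\cB$ be the set of $x$ for which it has a solution in the open upper half-plane $\C^+$. Clearly $0\notin\cB$. By Lemma~\ref{lem:eq}, $\cB$ is open, and the solution $\omega(x)$ is unique and real analytic on $\cB$. Define
\begin{equation}\label{eq:g}
g(x)=\frac1{\pi x}\,\Im\int\frac{t\,dH(t)}{t-\omega(x)}\quad(x\in\cB),\qquad g(x)=0\quad(x\notin\cB).
\end{equation}
To describe the whole spectrum, let $\ft$ and $\fs$ be free self-adjoint operators generating a $C^*$-algebra with a faithful tracial state $\tau$. The law of $\ft$ is $H$ and that of $\fs$ is the LSD of $\bS$. The function $U(z)=\tau\log|\ft-z\fs|$ is subharmonic \citep{Br86} and depends only on $(y,H,K)$.

Our first result gives the LSD and the limiting distribution of the real eigenvalues.

\begin{thm}\label{thm1}
Let Assumptions 1$^*$, 2 and 3 hold.
\begin{itemize}
\item[(i)] The ESD $F_n$ of $\bS^{-1}\bT$ converges weakly, in probability, to the probability measure $F=(2\pi)^{-1}\Delta U$ on $\C$.
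\item[(ii)] The restriction of $F$ to $\R$ is $H(\{0\})\delta_0+|g(x)|\,dx$.
\item[(iii)] For every bounded continuous $f$ on $\R$ with $f(0)=0$,
\[
\frac1p\sum_{\lambda_j\in\R}f(\lambda_j)\to\int f(x)|g(x)|\,dx\quad\mbox{in probability}.
\]
If $p^{-1}\dim\ker\bT\to H(\{0\})$, which is automatic when $H(\{0\})=0$, the proportion of real eigenvalues tends in probability to $H(\{0\})+\int|g(x)|\,dx$.
\end{itemize}
\end{thm}

\begin{rem}
Let $K$ be symmetric. If $H$ is symmetric too, then $\omega(x)=-\overline{\omega(x)}$ by uniqueness, and $g\equiv0$. Suppose instead that $\int t\,dH\ne0$. In the variables $w=\omega/x$ and $1/x$, equation (\ref{eq:omega}) reduces at $1/x=0$ to $\int u(w+yu)^{-1}dK(u)=1$. At $w=i\theta$ the left side equals $\int yu^2(\theta^2+y^2u^2)^{-1}dK(u)$, which decreases from $1/y$ to $0$ with nonzero derivative. By the implicit function theorem all large $x$ lie in $\cB$, and $|\omega(x)|\to\infty$. Hence $g(x)$ has the sign of $\int t\,dH$ for large $x$. A positive proportion of the eigenvalues is then real, even if the signatures of $\bS$ and $\bT$ are both $o(p)$.
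\end{rem}

The second result concerns every single eigenvalue and allows discrete entries. Let $n_-(x)$ be the number of negative eigenvalues of the Hermitian matrix $\bT-x\bS$.

\begin{thm}\label{thm2}
Let Assumptions 1, 2$^*$ and 3 hold, and let $I$ be a compact interval on which $g\ne0$. There is $r>0$ such that, with probability 1, for all large $n$:
\begin{itemize}
\item[(i)] every eigenvalue within distance $r$ of $I$ is real, and for each of its eigenvectors $\bu$ the number $\bu^*\bS\bu$ has the sign that $g$ has on $I$;
\item[(ii)] if $x_1<x_2$ in $I$ are not eigenvalues, then $[x_1,x_2]$ contains exactly $|n_-(x_2)-n_-(x_1)|$ eigenvalues.
\end{itemize}
Moreover $p^{-1}\#\{j:\lambda_j\in I\}\to\int_I|g(x)|\,dx$ almost surely.
\end{thm}

We now turn to the LSS of the real eigenvalues,
\[
X_n(f)=\sum_{\lambda_j\in\R}f(\lambda_j)-\rE\sum_{\lambda_j\in\R}f(\lambda_j).
\]
For $x\in\cB$ let $q_x(u)$ be the integrand of (\ref{eq:omega}) at $\omega=\omega(x)$. Put
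\[
a(x_1,x_2)=y\int\frac{dH(t)}{(t-\omega(x_1))(t-\omega(x_2))}\int q_{x_1}(u)q_{x_2}(u)\,dK(u),
\]
and define $\tilde a(x_1,x_2)$ in the same way with $\omega(x_2)$ and $q_{x_2}$ replaced by their complex conjugates.

\begin{thm}\label{thm3}
Let Assumptions 1$^{**}$, 2$^*$ and 3 hold. Let $f_1,\dots,f_k$ be real $C^\infty$ functions with compact support in the open set $\{g\ne0\}$. Then $[X_n(f_1),\dots,X_n(f_k)]$ converges weakly to a centred Gaussian vector $[X_{f_1},\dots,X_{f_k}]$ with
\begin{equation}\label{eq:cov}
\Cov(X_{f_i},X_{f_j})=\frac{\kappa}{2\pi^2}\iint f_i'(x_1)f_j'(x_2)\,\sgn\{g(x_1)g(x_2)\}
\log\left|\frac{1-a(x_1,x_2)}{1-\tilde a(x_1,x_2)}\right|dx_1dx_2 .
\end{equation}
\end{thm}

This CLT is centred at the expectation. We do not expand the expectation to order one, and we do not treat fluctuations near the zeros of $g$.

The proof of Theorem~\ref{thm2} applies to other asymptotically free pairs. For the model of \citet{FR21} it covers the whole real line and gives the exact count.

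\begin{prop}\label{prop}
Let $\bW=p^{-1/2}(w_{jk})$ be a $p\times p$ Wigner matrix, with entries above the diagonal as in Assumption 1 and independent i.i.d.\ real diagonal entries of mean zero and finite variance. Let $\bJ$ be a non-random diagonal matrix of signs with $p^{-1}\tr\bJ\to\varrho\in(0,1)$. There is $r>0$ such that, with probability 1, for all large $p$, the matrix $\bJ\bW$ has exactly $\tr\bJ$ real eigenvalues and all its other eigenvalues satisfy $|\Im\lambda|\ge r$. The measure $p^{-1}\sum_{\lambda_j\in\R}\delta_{\lambda_j}$ converges weakly, almost surely, to the measure with density $\varrho\,\Im m/(\pi|m|^2)$. Here $m=m(x)$ is the root in $\C^+$ of
\begin{equation}\label{eq:cubic}
m^3+(1-x^2)m-\varrho x=0,
\end{equation}
and the density is zero where there is no such root.
\end{prop}

\subsection{Relation to the results of \protect\citet{ZBY13}}

Take $\bD=\bI$ and $\bT\ge0$, so that all eigenvalues are real. Put $s=\omega m_H(\omega)/x$. Then (\ref{eq:omega}) reads $\omega=x(1+yxs)$, and therefore
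\[
xs=-1+\int\frac{t\,dH(t)}{t-x-yx^2s},\qquad g(x)=\frac1\pi\Im s .
\]
This is the equation for the Stieltjes transform in Theorem 2.1 of \citet{ZBY13}, followed by the inversion formula. Also $ym_H(\omega)=1/x-1/\omega$, so with $\omega_i=\omega(x_i)$,
\[
1-a(x_1,x_2)=\frac{\omega_1\omega_2(x_1-x_2)}{x_1x_2(\omega_1-\omega_2)},\qquad
\left|\frac{1-a}{1-\tilde a}\right|=\left|\frac{\omega_1-\overline{\omega_2}}{\omega_1-\omega_2}\right| .
\]
Thus (\ref{eq:cov}) becomes the real form, as in \citet{BS04}, of their contour integral with kernel $d\omega_1d\omega_2/(\omega_1-\omega_2)^2$. In the indefinite case the inversion formula yields a signed density. Its modulus counts the real eigenvalues and its sign is that of $\bu^*\bS\bu$.

\section{Proof of Theorem \ref{thm1}}\label{sec:p1}

Throughout, $c$ and $C$ are positive constants independent of $n$. For real $x\ne0$ we write $\fh_x=\ft-x\fs$. The law of $\fh_x$ is $\nu_x$, its Stieltjes transform is $m_x$, and $N(x)=\nu_x((-\infty,0))$.

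We first prove the convergence of the logarithmic potentials, which gives (i). We then bound the mass of $F$ on $\R$ from above. A count of sign changes gives the matching lower bound for the real eigenvalues.

\subsection{Convergence of the ESD}

Fix $z\ne0$, on which constants may depend, and let $\bA=\bT-z\bS$. Denote singular values by $\sigma_1\ge\dots\ge\sigma_p$. Since $K(\{0\})=0$ and $y<1$, there are $d_0,\delta_0>0$ such that at least $(1+\delta_0)p$ indices satisfy $|d_l|\ge d_0$ for large $n$. In particular $\det\bS$ is a nonzero polynomial in the entries, so $\bS$ is almost surely invertible. Take $k\le p$ of these indices, and let $\bM$ be $\bA$ with the corresponding terms of $\bS$ removed. Lemma~\ref{lem:det}, applied conditionally on $\bM$, and $k!\ge(k/e)^k$ give
\begin{equation}\label{eq:det}
\rE\log|\det\bA|\ge\rE\sum_{i\le p-k}\log\sigma_i(\bM)-k\log(Cp/k).
\end{equation}
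We have $\rE\|\bX\|\le C\sqrt n$ \citep{La05}, hence $\rE\log_+\sigma_1(\bA)\le C$. The case $k=p$ of (\ref{eq:det}) therefore yields
\begin{equation}\label{eq:crude}
\rE\sum_{i\le p}\log_-\sigma_i(\bA)\le Cp .
\end{equation}
If $k\le\delta_0p$, the same bound holds for $\bM$, which still contains $p$ suitable terms. Hence $\rE\log_-\sigma_{p-k}(\bM)\le Cp/k$.

Now take $k=\lfloor\delta p\rfloor$ and $j=\lfloor\delta^2p\rfloor$ with $\delta$ small. In (\ref{eq:det}), use the interlacing inequality $\sigma_i(\bM)\ge\sigma_{i+k}(\bA)$ for $i\le p-k-j$, and the last bound for the other $j$ terms. The terms $\rE\log\sigma_i(\bA)$ with $k<i\le p-j$ are finite and cancel. What remains is
\[
\frac1p\,\rE\sum_{i>p-j}\log\sigma_i(\bA)\ge-C\delta\log(1/\delta).
\]
The positive part of this normalized sum has expectation $O(\delta^2)$, so the sum is small in $L^1$. By Lemma~\ref{lem:free}, the distribution of the singular values of $\bA$ tends almost surely to the law of $|\ft-z\fs|$. This law integrates the logarithm, by (\ref{eq:crude}) and Fatou's lemma. Letting $n\to\infty$ and then $\delta\to0$, we obtain
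\[
U_n(z):=p^{-1}\log|\det(\bT-z\bS)|\to U(z)>-\infty\quad\mbox{in probability}.
\]

Every subsequence thus has a further subsequence along which, almost surely, $U_n\to U$ almost everywhere in $\C$. The $U_n$ are subharmonic and locally uniformly bounded above. By the compactness theorem for such functions \citep[Section 3.2]{Ho94}, the convergence holds in $L^1_{\rm loc}$. Hence $F_n=(2\pi)^{-1}\Delta U_n\to F$ vaguely.

It remains to see that $F(\C)=1$. Recall that a subharmonic function whose Riesz measure has mass $\gamma$ at the origin is at most $\gamma\log|z|+C$ near the origin. The function $U(1/z)+\log|z|=\tau\log|z\ft-\fs|$ is subharmonic, and its circular means show that it has mass $1-F(\C)$ at the origin. It is bounded below for real $z$, because $z\ft-\fs$ has a uniformly bounded density by Lemma~\ref{lem:eq}(a). So $F(\C)=1$, and (i) is proved.

The same density bound gives $\int_{|\lambda|<|x|}\log|\lambda/x|\,d\nu_x(\lambda)\ge-C$. For $\delta<1$ it follows that $U(x)\ge\nu_x([-\delta,\delta])\log|x|+\log\delta-C$. Letting $x\to0$ and then $\delta\to0$, we get
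\begin{equation}\label{eq:atom}
F(\{0\})\le H(\{0\}).
\end{equation}

\subsection{Upper bound for the mass on the real axis}

Let $0\le\phi\in C_c^\infty(\R\setminus\{0\})$ and $V(\eta)=\int\phi(x)U(x+i\eta)\,dx$. Locally $U$ is a logarithmic potential plus a harmonic function. So $V$ is continuous, and so is the same integral with $\phi''$ in place of $\phi$. In the sense of distributions, $V''$ is $2\pi$ times the image of $\phi(\Re z)\,dF(z)$ under $z\mapsto\Im z$, minus this second integral. Thus $V'$ jumps by $2\pi\int_\R\phi\,dF$ at $0$. As $V$ is even,
\begin{equation}\label{eq:jump}
\pi\int_\R\phi\,dF=\lim_{\eta\downarrow0}\int\phi(x)\,\frac{U(x+i\eta)-U(x)}{\eta}\,dx .
\end{equation}

Suppose that $\pm\fs\le w+C_1\fh_x^2$ for some $w>0$ and $C_1\ge0$. Lemma~\ref{lem:had} gives
\begin{align}
\frac{U(x+i\eta)-U(x)}{\eta}
&\le\frac1{2\eta}\int\log\Big(1+\frac{\eta^2(w+C_1\lambda^2)^2}{\lambda^2}\Big)d\nu_x(\lambda)\nonumber\\
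&\le\frac1{2\eta}\int\log\Big(1+\frac{\eta^2w^2}{\lambda^2}\Big)d\nu_x(\lambda)+C_2\eta
=\frac1\eta\int_0^{\eta w}\Im m_x(i\theta)\,d\theta+C_2\eta,\label{eq:slope}
\end{align}
where $C_2=0$ if $C_1=0$. The choice $w=\|\fs\|$, $C_1=0$ is always allowed. By Lemma~\ref{lem:eq}(a) and (c), it shows that the quotient is bounded above uniformly on the support of $\phi$, and that its upper limit is at most $0$ for $x\notin\cB$. For $x\in\cB$, Lemmas~\ref{lem:eq}(d) and~\ref{lem:fin} allow any $w>\pi|g(x)|/\Im m_x(i0)$, with a suitable $C_1$. The upper limit in (\ref{eq:slope}) is then at most $\pi|g(x)|$. By (\ref{eq:jump}), Fatou's lemma and (\ref{eq:atom}),
\begin{equation}\label{eq:upper}
F|_\R\le H(\{0\})\delta_0+|g(x)|\,dx .
\end{equation}

\subsection{Lower bound for the real eigenvalues}

The function $n_-$ is constant between real roots. Near a real root $x_0$ it takes values between $n_-(x_0)$ and $n_-(x_0)+\dim\ker(\bT-x_0\bS)$, and this dimension is at most the multiplicity of the root. Hence $[x_1,x_2]$ contains at least $|n_-(x_2)-n_-(x_1)|$ eigenvalues. Since $\nu_x$ has no atoms, Lemma~\ref{lem:free} shows that almost surely
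\begin{equation}\label{eq:inertia}
n_-(x)/p\to N(x)\quad\mbox{for all }x\ne0 .
\end{equation}

Work along a subsequence on which $F_n\to F$ almost surely, and let $\mu$ be a weak limit point of the tight sequence $F_n|_\R$. Then $\mu\le F|_\R$, and $\mu([x_1,x_2])\ge|N(x_2)-N(x_1)|$ for $x_1,x_2\neq0$. By Lemma~\ref{lem:eq}(b), $N'=g$ on $\cB$, so $\mu\ge|g(x)|\,dx$. With (\ref{eq:upper}), this shows that $\mu$, $F|_\R$ and $|g(x)|\,dx$ agree on $\R\setminus\{0\}$.

If $p^{-1}\dim\ker\bT\to H(\{0\})$, then $\mu(\{0\})\ge H(\{0\})$ as well, and both $\mu$ and $F|_\R$ equal the right side of (\ref{eq:upper}). Such a sequence $\bT$ exists for every $H$, and $F$ depends only on $(y,H,K)$. This proves (ii) and (iii). \qed

\section{Proofs of Theorem \ref{thm2} and Proposition \ref{prop}}\label{sec:p2}

\subsection{A criterion for real spectrum}\label{sec:crit}

Let $\bS,\bT$ be any Hermitian matrices, $x_0\in\R$ and $\epsilon=\pm1$. Suppose that
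\begin{equation}\label{eq:def}
\|\bS\|\le C_0,\qquad\epsilon\bS+C_1(\bT-x_0\bS)^2\ge c_1\bI ,
\end{equation}
and choose $r>0$ with $C_1C_0^2r^2\le c_1/2$. If $|z-x_0|<r$ and $\bT\bu=z\bS\bu$ with $\|\bu\|=1$, then $\|(\bT-x_0\bS)\bu\|\le C_0r$. So $\epsilon\bu^*\bS\bu\ge c_1/2$, and $z=\bu^*\bT\bu/\bu^*\bS\bu$ is real.

By Rellich's theorem, the eigenvalues and unit eigenvectors of $\bT-x\bS$ can be chosen analytic in real $x$. The derivative of an eigenvalue is $-\bu^*\bS\bu$. Hence on $(x_0-r,x_0+r)$ every zero of an eigenvalue branch is simple, with derivative of sign $-\epsilon$. The determinant is the product of the branches. It follows that, across each root in this interval, $n_-$ jumps by $\epsilon$ times the multiplicity.

\subsection{Proof of Theorem \ref{thm2}}

Let $\epsilon$ be the sign of $g$ on $I$ and let $x_0\in I$. By Lemmas~\ref{lem:eq}(d) and~\ref{lem:fin}, $\epsilon\fs+C_1\fh_{x_0}^2\ge3c_1$ for some $C_1,c_1>0$. Apply the norm convergence in Lemma~\ref{lem:free} to the polynomial $\Lambda-\epsilon\fs-C_1\fh_{x_0}^2$, with $\Lambda$ a large constant. Almost surely, for large $n$,
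\begin{equation}\label{eq:strict}
\|\bX\|\le2\sqrt n,\qquad\epsilon\bS+C_1(\bT-x_0\bS)^2\ge2c_1\bI .
\end{equation}
So the criterion applies in a non-random disc about $x_0$. Finitely many such discs cover a neighbourhood of $I$, which proves (i) and extends the count in (ii) to a slightly larger interval. As $n_-$ is monotone there, the last assertion follows from (\ref{eq:inertia}) and $N'=g$. \qed

\subsection{Proof of Proposition \ref{prop}}

We apply the criterion with $\bT=\bW$ and $\bS=\bJ$. By Lemma~\ref{lem:free}, this pair converges in moments and in norm to a free pair $(\fw,\fj)$, where $\fw$ is standard semicircular, $\fj^2=1$ and $\tau(\fj)=\varrho$. We claim that for every real $x$, every null state $\varphi$ of $\fw-x\fj$ (see Section~\ref{sec:lem}) has $\varphi(\fj)>0$. For $x=0$ this is Lemma~\ref{lem:null}(b).

Let $x\ne0$. The Stieltjes transform of $\fw-x\fj$ at $\zeta\in\C^+$ is the unique solution in $\C^+$ of $m=-\tau[(x\fj+\zeta+m)^{-1}]$ \citep{Pa72}. Imaginary parts give $\tau(|x\fj+\zeta+m|^{-2})<1$. So any limit point $m$ as $\zeta=i\theta\to0$ satisfies
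\begin{equation}\label{eq:pastur}
m=-\tau[(x\fj+m)^{-1}],\qquad k:=\tau(|x\fj+m|^{-2})\le1 .
\end{equation}
The first relation is (\ref{eq:cubic}), so $m\ne0$. Also $|m|^2<k$ by the Cauchy--Schwarz inequality, and $k=1$ if $\Im m>0$. We use Lemma~\ref{lem:null}(a) with $\fa=-x\fj$, $\fb=\fw$, $\omega_1=m$ and $\omega_2=-m-1/m$. As $|m|<1$, we have $\omega_2\notin[-2,2]$, $\tau[(\fw-\omega_2)^{-1}]=m$ and $\tau(|\fw-\omega_2|^{-2})=|m|^2/(1-|m|^2)$. Therefore
\[
r_1^2r_2^2=\frac{k-|m|^2}{1-|m|^2}\le1 .
\]
If $k<1$ there is no null state. If $k=1$, every null state has $\varphi(\fj)=v:=\tau(\fj|x\fj+m|^{-2})$. In that case the real part of (\ref{eq:pastur}) reads $2\Re m=-xv$. Since $|x\fj+m|^2=x^2+|m|^2+2x(\Re m)\fj$,
\[
\varrho=\tau(\fj)=(x^2+|m|^2)v+2x\Re m=|m|^2v .
\]
So $v>0$, and the claim is proved.

By Lemma~\ref{lem:fin} and compactness, the criterion holds with $\epsilon=1$ on finitely many discs covering $[-3,3]$, almost surely for large $p$. Since $\|\bW\|\to2$, all eigenvalues of $\bJ\bW$ then lie in $|z|<3$. So the non-real ones avoid a fixed strip, and the number of real ones is $n_-(3)-n_-(-3)=\tr\bJ$.

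The limiting distribution function of the real eigenvalues is, up to a constant, the mass that the law of $\fw-x\fj$ gives to $(-\infty,0)$. This is the limit as $\theta\downarrow0$ of $-\pi^{-1}\Im\tau\log(\fw-x\fj-i\theta)$. By subordination, the $x$-derivative of the latter is $-\pi^{-1}\Im\tau[\fj(x\fj+i\theta+m)^{-1}]$, which is bounded by $1/\pi$. If (\ref{eq:cubic}) has no root in $\C^+$, this derivative tends to $0$. Otherwise $m$ tends to that root, by the implicit function theorem, because $|\tau[(x\fj+m)^{-2}]|<k=1$ there. The derivative then tends to $v\Im m/\pi=\varrho\Im m/(\pi|m|^2)$. Dominated convergence completes the proof. \qed

\section{Proof of Theorem \ref{thm3}}\label{sec:p3}

By Theorem~\ref{thm2}, an LSS of the real eigenvalues is an integral of $n_-$. We replace $n_-$ by its smoothed version
\[
n_\theta(x)=-\frac1\pi\Im\tr\log(\bT-x\bS-i\theta\bI)\in[0,p],\qquad\theta>0,
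\]
prove a CLT for fixed $\theta$, and show that the smoothing error is small uniformly in $n$. By a partition of unity, we may assume that each test function $f$ is supported in a small interval about a point $x_0$ with $g(x_0)\neq0$. With $\epsilon=\sgn g(x_0)$, put
\[
Y_n(f,\theta)=-\epsilon\int f'(x)n_\theta(x)\,dx .
\]
The Poincar\'e inequality holds for $\bX$ with a constant independent of the dimension, and it implies exponential concentration of Lipschitz functions \citep{Le01}. In particular $\xi_{11}$ and $\|\bX\|/\sqrt n$ have bounded moments of all orders.

\subsection{Finite-dimensional convergence for fixed $\theta$}

We use the martingale method of \citet{BS04}, in the logarithmic form of \citet{ZBY13}. For real $x\neq0$ and $\zeta=\pm i\theta$, let $\bR=(\bT-x\bS-\zeta\bI)^{-1}$ and $L=\tr\log(\bT-x\bS-\zeta\bI)$. Let $m,\omega,q$ be as in (\ref{eq:MP}), conjugated if $\Im\zeta<0$, and let $q_k=q(d_k)$. We write $\bR_k,L_k$ when the $k$th term of $\bS$ is removed, and $\rE_k$ for the expectation given $\bxi_1,\dots,\bxi_k$. Put
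\[
\Delta_k=\frac{\bxi_k^*\bR_k\bxi_k-\tr\bR_k}{n},\qquad b_k=\frac{xd_k}{1-xd_kn^{-1}\bxi_k^*\bR_k\bxi_k}.
\]
The usual bound for quadratic forms \citep[Lemma B.26]{BS10} gives $\rE|\Delta_k|^{2l}\le C_ln^{-l}$. For nonzero $\bA\ge0$ we have $|\Im\tr\bR_k\bA|\ge\theta|\tr\bR_k\bA|^2/\tr\bA$, and hence
\begin{equation}\label{eq:den}
|1-xd_k\tr\bR_k\bA|^{-1}\le C(1+\tr\bA).
\end{equation}
Since $n^{-1}\tr\bR_k\to ym$, it follows that $b_k-q_k\to0$ in every $L^l$, uniformly in $k$.

We have $L-L_k=\log(1-xd_kn^{-1}\bxi_k^*\bR_k\bxi_k)$, with the principal branch. Expand this about $n^{-1}\tr\bR_k$, using (\ref{eq:den}) on the segment from $\bI/n$ to $\bxi_k\bxi_k^*/n$. The second-order remainder is $O(1/n)$ in $L^2$. By orthogonality of martingale differences,
\[
L-\rE L=\sum_k(\rE_k-\rE_{k-1})(L-L_k)=-\sum_kq_k\rE_k\Delta_k+o(1)\quad\mbox{in }L^2.
\]
Lyapunov's condition holds since $\rE|\Delta_k|^4=O(n^{-2})$. Let primes refer to a second pair $(x',\zeta')$. Because $\rE|\xi_{11}|^4=1+\kappa$, the sum of the conditional covariances is
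\begin{equation}\label{eq:cc}
\frac\kappa{n^2}\sum_kq_kq_k'\tr(\rE_k\bR_k\,\rE_k\bR_k')=\frac\kappa n\sum_kq_kq_k'\,\rE_k\gamma_k+O(1/n),\qquad\gamma_k=\frac1n\tr\bR\breve\bR' .
\end{equation}
Here $\breve\bR'$ is $\bR'$ with $\bxi_{k+1},\dots,\bxi_n$ replaced by independent copies.

Let $\bM=(\bT-\omega\bI)^{-1}$. Below, $o(1)$ is meant in $L^1$, uniformly in the indices. By Lemma~\ref{lem:free} and (\ref{eq:sub}),
\[
n^{-1}\tr\bM\breve\bR'=\gamma+o(1),\qquad\gamma:=y\int\frac{dH(t)}{(t-\omega)(t-\omega')} .
\]
We have $\bR=\bM+\bM\{x\bS\bR-(\omega-\zeta)\bR\}$, where $x\bS\bR=n^{-1}\sum_lb_l\bxi_l\bxi_l^*\bR_l$ and $\omega-\zeta=n^{-1}\sum_lq_l+o(1)$. Therefore
\[
\gamma_k=\gamma+\frac1n\sum_lq_l\Big[\frac1n\bxi_l^*\bR_l\breve\bR'\bM\bxi_l-\frac1n\tr\bR\breve\bR'\bM\Big]+o(1).
\]
For $l>k$ the bracket is $o(1)$, since $\bxi_l$ is independent of $\bR_l\breve\bR'\bM$. For $l\le k$, the rank-one formula gives $\breve\bR'=\breve\bR_l'+n^{-1}\breve b_l'\breve\bR_l'\bxi_l\bxi_l^*\breve\bR_l'$, so the bracket is $q_l'\gamma_k\gamma+o(1)$. Thus
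\[
(1-a_k)\gamma_k=\gamma+o(1),\qquad a_k=\frac\gamma n\sum_{l\le k}q_lq_l' .
\]
By (\ref{eq:im}) and the Cauchy--Schwarz inequality, $|a_k|\le1-c$. So (\ref{eq:cc}) equals
\[
\kappa\sum_k\frac{a_k-a_{k-1}}{1-a_k}+o(1)=-\kappa\log\Big(1-\gamma\int qq'\,dK\Big)+o(1).
\]
By the martingale CLT, the finite-dimensional distributions of $n_\theta-\rE n_\theta$ converge to those of a centred Gaussian process with covariance
\[
\Gamma_\theta(x_1,x_2)=\frac\kappa{2\pi^2}\log\left|\frac{1-a_\theta(x_1,x_2)}{1-\tilde a_\theta(x_1,x_2)}\right| ,
\]
where $a_\theta,\tilde a_\theta$ are defined like $a,\tilde a$ from the solution of (\ref{eq:MP}) at $\zeta=i\theta$.

The gradient of $\partial_xL=-\tr\bS\bR$ with respect to $\bX$ has norm at most $C(1+\|\bX\|/\sqrt n)^3$. So $\Var\partial_xn_\theta(x)$ is locally bounded, uniformly in $n$, and the centred $Y_n(f,\theta)$ is approximated in $L^2$ by Riemann sums, uniformly in $n$. Hence the centred $Y_n(f_i,\theta)$ are jointly asymptotically Gaussian, with covariance (\ref{eq:cov}) in which $a_\theta,\tilde a_\theta$ replace $a,\tilde a$.

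\subsection{Uniform control as $\theta\to0$}

We show that
\begin{equation}\label{eq:unif}
\limsup_{n\to\infty}\Var\Big\{Y_n(f,\theta)-\sum_{\lambda_j\in\R}f(\lambda_j)\Big\}\le C\theta^2 .
\end{equation}
Let $\Omega_n$ be the event that $\|\bX\|\le3\sqrt n$ and the second inequality of (\ref{eq:def}) holds. It contains the Euclidean neighbourhood of radius $c\sqrt n$ of the event (\ref{eq:strict}). By concentration, $\rP(\Omega_n^c)\le Ce^{-c\sqrt n}$. Take $r$ so small that Section~\ref{sec:crit} applies and that $\epsilon\bS+C_1(\bT-x\bS)^2\ge(c_1/2)\bI$ on $\Omega_n$ for $|x-x_0|\le r$. We may assume that $f$ is supported in $(x_0-r,x_0+r)$. On $\Omega_n$, integration by parts gives $\sum_{\lambda_j\in\R}f(\lambda_j)=Y_n(f,0+)$.

We next define a resolvent that is well behaved off $\Omega_n$ too. Let $\hat\bX$ be the Euclidean projection of $\bX$ onto the convex set $\{\|\bX\|\le3\sqrt n\}$. Put $\hat\bS=\hat\bX\bD\hat\bX^*/n$, $\bH=\bT-x\hat\bS$ and
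\[
\bB=\max(\epsilon\hat\bS+C_1\bH^2,\,c_1/2)-C_1\bH^2,\qquad\hat\bR(x,\eta,\theta)=(\bH-i\eta\bB-i\theta\bI)^{-1},
\]
where the maximum acts on eigenvalues. On $\Omega_n$ we have $\bB=\epsilon\bS$, and $\hat\bR=(\bT-z\bS-i\theta\bI)^{-1}$ with $z=x+i\epsilon\eta$.

For a unit vector $\bu$, let $\ell=\|(\bH-i\eta\bB-i\theta\bI)\bu\|$. Then $\|\bH\bu\|\le\|(\bH-i\theta\bI)\bu\|\le\ell+C\eta$. The imaginary part of the quadratic form gives
\[
\ell\ge\eta\,\bu^*\bB\bu+\theta\ge\eta\,(c_1/2-C_1\|\bH\bu\|^2).
\]
So for $0<\eta\le\eta_0$, a small constant, either $\ell\ge\eta$ or $\ell\ge c_1\eta/4$. Thus $\|\hat\bR\|\le C/\eta$ for all $\bX$ and all $\theta>0$. A Lipschitz function of a Hermitian matrix is Lipschitz for the Hilbert--Schmidt norm. Hence $\bH$ and $\bB$ are $Cn^{-1/2}$-Lipschitz functions of $\bX$ in that norm, and $\tr\hat\bR$ is $C\eta^{-2}$-Lipschitz. By the Poincar\'e inequality,
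\begin{equation}\label{eq:var}
\Var\tr\hat\bR(x,\eta,\theta)\le C\eta^{-4}.
\end{equation}

On $\Omega_n$, $\tr\hat\bR$ is analytic in $z$ and $\partial_\theta n_\theta(x)=\pi^{-1}\Re\tr\hat\bR(x,0,\theta)$. Apply Stokes' formula to an almost analytic extension of $f'$, on the side $\epsilon\Im z>0$ of the real axis. We obtain, on $\Omega_n$,
\[
Y_n(f,\theta)-Y_n(f,0+)=\Re\int_0^\theta\int_0^{\eta_0}\int_{x_0-r}^{x_0+r}\chi(x,\eta)\tr\hat\bR(x,\eta,\theta')\,dx\,d\eta\,d\theta',
\]
where $\chi$ is non-random and $|\chi(x,\eta)|\le C\eta^2$. By (\ref{eq:var}) and Minkowski's inequality, the right side has standard deviation at most $C\theta$. All the variables involved are $O(p)$, so $\Omega_n^c$ contributes $o(1)$. This proves (\ref{eq:unif}).

\subsection{Convergence of the covariance}

By Lemma~\ref{lem:eq}(b), $a_\theta$ and $\tilde a_\theta$ are real analytic in $(\theta,x_1,x_2)$ near $\{0\}\times\cB^2$. Since $H$ is not a point mass, the functions $(t-\omega)^{-1}$ and $(t-\omega')^{-1}$ are not proportional in $L^2(H)$ when $\omega\neq\omega'$. So (\ref{eq:im}) and the Cauchy--Schwarz inequality give $|a|<1$, and $|\tilde a|<1$ unless $\omega(x_1)=\omega(x_2)$.

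The function $\omega(x)$ is not constant on any interval. Indeed, for fixed $\omega\in\C^+$ the right side of (\ref{eq:omega}) is analytic in $x\in\R$ and vanishes at $0$, so it cannot equal $\omega$ on an interval. Hence $1-\tilde a$ vanishes on no open set. By the Weierstrass preparation theorem, after a real linear change of $(x_1,x_2)$, the function $1-\tilde a_\theta$ is locally a nonvanishing factor times a monic polynomial in one variable. So $\Gamma_\theta$ is bounded in $L^2_{\rm loc}(\cB^2)$ as $\theta\to0$. It converges almost everywhere, and therefore in $L^1_{\rm loc}$, to $\Gamma_0$. The covariances for fixed $\theta$ thus tend to (\ref{eq:cov}). Together with (\ref{eq:unif}), this proves Theorem~\ref{thm3}. \qed

\section{Some notations and lemmas}\label{sec:lem}

For a self-adjoint element $\fh$ of a unital $C^*$-algebra, a \emph{null state} of $\fh$ is a state $\varphi$ with $\varphi(\fh^2)=0$. We write $\|\fa\|_2^2=\tau(\fa^*\fa)$. The first lemma collects known results.

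\begin{lem}\label{lem:free}
Under Assumptions 1, 2 and 3, almost surely $\limsup\|\bX\|/\sqrt n<2$ and $p^{-1}\tr\Pi(\bT,\bS)\to\tau(\Pi(\ft,\fs))$ for every noncommutative polynomial $\Pi$. Under Assumption 2$^*$, also $\|\Pi(\bT,\bS)\|\to\|\Pi(\ft,\fs)\|$. Both convergences hold for the pair $(\bW,\bJ)$ of Proposition~\ref{prop}, with limit $(\fw,\fj)$.
\end{lem}

\begin{proof}
The norm bound is in \citet[Chapter 5]{BS10}. The same result lets us truncate and standardize the entries at an arbitrarily small cost in operator norm, so we may take them bounded. Regard $\bX$ as an off-diagonal block of a Wigner matrix of size $p+n$. Then $\bS\oplus0$ is a polynomial in that matrix and in the commuting matrices $\bI\oplus0$ and $0\oplus\bD$.

Wigner matrices are asymptotically free from bounded non-random matrices \citep[Chapter 4]{MS17}. So the limiting moments of $(\bT,\bS)$ are those of the Gaussian case, where $\bS$ is rotation invariant and hence asymptotically free from $\bT$.

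Norms of polynomials converge as well if they do for the non-random matrices, as is the case under Assumption 2$^*$. This is proved by \citet{Ma12} for the GUE, by \citet{FSW21} for the GOE, and by \citet{BC17} for general complex entries. For real bounded entries, \citet{BvH24} show that the spectrum of each Hermitian matrix $\bA_0+\bA_1\otimes\bW$, with $\bA_0$ non-random and $\bA_1$ fixed, is at Hausdorff distance $o(1)$ from its Gaussian counterpart. The linearization trick of \citet{HT05} then reduces this case to the GOE.
\end{proof}

The next lemma is the main step of the paper.

\begin{lem}\label{lem:null}
Let $\fa,\fb$ be free self-adjoint generators of a $C^*$-algebra with a faithful tracial state $\tau$. Assume that $\fa$ is not a scalar and that the spectrum of $\fb$ has at least three points.

(a) Let $\omega_1,\omega_2$ lie outside the spectra of $\fa,\fb$ respectively, with
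\[
\tau[(\fa-\omega_1)^{-1}]=\tau[(\fb-\omega_2)^{-1}]=m,\qquad m(\omega_1+\omega_2)=-1 .
\]
Put $\alpha=m^{-1}(\fa-\omega_1)^{-1}-1$, $\beta=m^{-1}(\fb-\omega_2)^{-1}-1$, $r_1=\|\alpha\|_2$ and $r_2=\|\beta\|_2$. Suppose either that $\omega_1,\omega_2\in\C^+$, or that both are real and $r_1r_2\le1$. Then every null state $\varphi$ of $\fa+\fb$ satisfies
\begin{equation}\label{eq:null}
\varphi(\fa)=\frac{\tau(\fa|\fa-\omega_1|^{-2})}{\tau(|\fa-\omega_1|^{-2})}.
\end{equation}
If $r_1r_2<1$, there is no null state.

(b) If the law of $\fb$ has no atom at $0$, every null state of $\fb$ satisfies $\varphi(\fa)=\tau(\fa)$.
\end{lem}

\begin{proof}
The algebra acts faithfully by left multiplication on $L^2(\tau)$. By freeness, this space is the orthogonal sum of the constants, the alternating centred words beginning with a function of $\fa$, and those beginning with a function of $\fb$. Let $P$ be the projection onto the first and third summands, and $Q$ the projection onto the first and second. They commute, and for continuous $f$,
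\begin{equation}\label{eq:PQ}
P+Q-PQ=1,\qquad Pf(\fa)P=\tau(f(\fa))P,\qquad Qf(\fb)Q=\tau(f(\fb))Q .
\end{equation}
Extend $\varphi$ to a state on the algebra of all bounded operators on $L^2(\tau)$, and pass to its GNS representation. Then (\ref{eq:PQ}) still holds, and $\varphi=\langle\psi,\cdot\,\psi\rangle$ for a unit vector $\psi$.

In case (b), $\psi=f(\fb)\psi$ whenever $f(0)=1$. So $\|Q\psi\|\le\|Qf(\fb)\|=\|f(\fb)\|_2$, which can be made arbitrarily small. Thus $\psi=P\psi$ and $\varphi(\fa)=\tau(\fa)$.

In case (a), $(\fa+\fb)\psi=0$. Put $\psi_1=(\fa-\omega_1)\psi$ and $\psi_2=(\fb-\omega_2)\psi$. Then $\psi_1+\psi_2=\psi/m$, that is,
\begin{equation}\label{eq:psi}
\psi_2=\alpha\psi_1,\qquad\psi_1=\beta\psi_2 .
\end{equation}
Let $e_1=Q\psi_1$ and $e_2=P\psi_2$. Since $\tau(\alpha)=0$, the operator $V=\alpha^*P/r_1$ is a partial isometry with $V^*V=P$ and $VV^*\le1-P\le Q$. Also $e_2=r_1V^*\psi_1$. Hence $\|e_2\|\le r_1\|e_1\|$, with equality only if $e_1=VV^*\psi_1$. By symmetry $\|e_1\|\le r_2\|e_2\|$.

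If $\omega_j=u_j+iv_j\in\C^+$, then $\Im m/|m|^2=v_1+v_2$ gives $r_1^2=v_2/v_1$ and $r_2^2=v_1/v_2$. So $r_1r_2\le1$ in all cases. Either $e_1=e_2=0$, or $r_1r_2=1$ and both inequalities are equalities. Either way,
\begin{equation}\label{eq:e}
e_1=r_1^{-2}\alpha^*e_2,\qquad e_2=r_2^{-2}\beta^*e_1,\qquad Pe_1=Qe_2=0 .
\end{equation}

\emph{Non-real case.} The same argument applies to $\bar\omega_1,\bar\omega_2$. It shows that $\tilde e_1=Q(\fa-\bar\omega_1)\psi$ and $\tilde e_2=P(\fb-\bar\omega_2)\psi$ satisfy (\ref{eq:e}) with $\alpha,\beta$ in place of $\alpha^*,\beta^*$. By (\ref{eq:PQ}),
\[
\langle e_1,\tilde e_1\rangle=r_1^{-4}\tau(\alpha^2)\langle e_2,\tilde e_2\rangle,\qquad
\langle e_2,\tilde e_2\rangle=r_2^{-4}\tau(\beta^2)\langle e_1,\tilde e_1\rangle .
\]
The spectrum of $\beta$ lies on a circle and has at least three points, so it does not lie on a line. Hence $|\tau(\beta^2)|<r_2^2$, while $|\tau(\alpha^2)|\le r_1^2$. It follows that $e_j\perp\tilde e_j$ for $j=1,2$. Now
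\[
\tilde e_1-e_1=2iv_1Q\psi,\qquad\tilde e_2-e_2=2iv_2P\psi .
\]
These relations and (\ref{eq:e}) give $PQ\psi=0$, so that $\psi=P\psi+Q\psi$ is an orthogonal decomposition. They also give $v_2^2\|P\psi\|^2=r_1^2v_1^2\|Q\psi\|^2$. Thus $\|P\psi\|^2=v_1/(v_1+v_2)$ and $\|Q\psi\|^2=v_2/(v_1+v_2)$.

Further, $e_1+\tilde e_1=2Q(\fa-u_1)\psi$. By orthogonality, $\langle Q\psi,(\fa-u_1)\psi\rangle$ is purely imaginary, and likewise $\langle P\psi,(\fb-u_2)\psi\rangle$. Therefore
\[
\varphi(\fa)=\Re\langle Q\psi,\fa\psi\rangle-\Re\langle P\psi,\fb\psi\rangle=\frac{u_1v_2-u_2v_1}{v_1+v_2}=\frac{\Im(\omega_1m)}{\Im m},
\]
which is (\ref{eq:null}).

\emph{Real case.} Now $\alpha,\beta$ are self-adjoint. We first show that $e_1=e_2=0$, and may assume $r_1r_2=1$. By (\ref{eq:e}), $\psi_j=w_j+e_j$ with $w_1=P\psi_1$ and $w_2=Q\psi_2$. So (\ref{eq:psi}) gives $w_2=\alpha w_1+(r_1^{-2}\alpha^2-1)e_2$. Let $\alpha'$ be the component of $r_1^{-2}\alpha^2-1$ orthogonal to $\alpha$ in $L^2(\tau)$, and define $\beta'$ similarly. Since $\C e_1=\C\alpha e_2$, (\ref{eq:PQ}) yields the first of the two symmetric identities
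\begin{align*}
\dist(w_2,\C e_1)^2&=r_1^2\dist(w_1,\C e_2)^2+\|\alpha'\|_2^2\|e_2\|^2,\\
\dist(w_1,\C e_2)^2&=r_2^2\dist(w_2,\C e_1)^2+\|\beta'\|_2^2\|e_1\|^2 .
\end{align*}
Together they force $\|\beta'\|_2\|e_1\|=0$. As $\beta$ has at least three spectral values, $\beta'\ne0$. So $e_1=e_2=0$.

Consequently $\psi_1=P\psi_1$ and $\psi=(\fa-\omega_1)^{-1}P\psi_1$, and (\ref{eq:null}) follows from (\ref{eq:PQ}). Finally $\psi_2=Q\psi_2$, so (\ref{eq:psi}) gives $\|\psi_2\|=r_1\|\psi_1\|$ and $\|\psi_1\|=r_2\|\psi_2\|$. Since $\psi_1\neq0$, this is impossible if $r_1r_2<1$.
\end{proof}

\begin{lem}\label{lem:fin}
Let $\fh,\fc$ be self-adjoint, and suppose that $\varphi(\fc)>0$ for every null state $\varphi$ of $\fh$. Then $\fc+C\fh^2\ge c$ for some $C,c>0$.
\end{lem}

\begin{proof}
Otherwise there are states $\varphi_k$ with $\varphi_k(\fc+k\fh^2)\le0$. A weak$^*$ limit point is a null state with $\varphi(\fc)\le0$.
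\end{proof}

For real $x\ne0$ and $\zeta\in\C^+$, \citet{SB95} proved that $m=m_x(\zeta)$ is the unique solution in $\C^+$ of
\begin{equation}\label{eq:MP}
m=m_H(\omega),\qquad\omega=\zeta+\int q\,dK,\qquad q(u)=\frac{xu}{1-xyum}.
\end{equation}
This holds also for $H=\delta_0$, when it describes the law of $-x\fs$. The function $\omega=\omega(x,\zeta)$ is the subordination function, so for continuous $\phi$ \citep{Bi98},
\begin{equation}\label{eq:sub}
\tau[\phi(\ft)(\fh_x-\zeta)^{-1}]=\int\frac{\phi(t)}{t-\omega}\,dH(t).
\end{equation}
Comparing imaginary parts in (\ref{eq:MP}) gives
\begin{equation}\label{eq:im}
y\int|q|^2dK\int\frac{dH(t)}{|t-\omega|^2}=1-\frac{\Im\zeta}{\Im\omega}.
\end{equation}
This identity also holds at $\zeta=0$ for any solution of (\ref{eq:omega}) in $\C^+$.

\begin{lem}\label{lem:eq}
Let Assumptions 2 and 3 hold and let $x\ne0$.
\begin{itemize}
\item[(a)] $|m_x(\zeta)|\le C/|x|$ on $\C^+$. So $\nu_x$ has a density bounded by $C/|x|$, and $\fs$ has a bounded density.
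\item[(b)] The set $\cB$ is open, and the solution $\omega(x)\in\C^+$ is unique. The function $\omega(x,\zeta)$ extends real analytically to a neighbourhood of $\cB\times\{0\}$, with $\omega(x,0)=\omega(x)$. On $\cB$, $N'=g$.
\item[(c)] If $x\notin\cB$, then $\Im m_x(i\theta)\to0$ as $\theta\downarrow0$.
\item[(d)] If $x\in\cB$, every null state of $\fh_x$ satisfies $\varphi(\fs)=\pi g(x)/\Im m_x(i0)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By (\ref{eq:im}) and $|m|^2\le\int|t-\omega|^{-2}dH$,
\[
\int\Big(\frac{|xyum|}{1+|xyum|}\Big)^2dK(u)\le\int|ymq|^2dK\le y<1 .
\]
The left side tends to $1$ as $|xm|\to\infty$, so $|xm|$ is bounded. This applies to $H=\delta_0$ as well.

(b) At a solution in $\C^+$, the $\omega$-derivative of the right side of (\ref{eq:omega}) is $y\int q^2dK\int(t-\omega)^{-2}dH$. Its modulus is less than $1$ by (\ref{eq:im}), because the argument of $(t-\omega)^{-2}$ is an injective function of $t$ and $H$ is not a point mass. The implicit function theorem gives an analytic solution of (\ref{eq:MP}) near $(x,0)$, with values in $\C^+$. For $\Im\zeta>0$ it is $\omega(x,\zeta)$, by uniqueness. This proves the first two sentences. Next, $N(x)$ is the limit as $\theta\downarrow0$ of $-\pi^{-1}\Im\tau\log(\fh_x-i\theta)$. By (\ref{eq:sub}), the $x$-derivative of this function is
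\[
\frac1\pi\Im\tau[\fs(\fh_x-i\theta)^{-1}]=\frac1{\pi x}\Im[(\omega-i\theta)m],
\]
which tends to $g(x)$ locally uniformly on $\cB$.

(c) Otherwise, by (a), $m_x(i\theta)$ tends to a point of $\C^+$ along a sequence. Then $\omega(x,i\theta)$ also tends to a point of $\C^+$, which solves (\ref{eq:omega}).

(d) Take $\fa=\ft$, $\fb=-x\fs$, $\omega_1=\omega(x)$, $m=m_H(\omega_1)$ and $\omega_2=-1/m-\omega_1$. The strict Cauchy--Schwarz inequality $|m|^2<\Im m/\Im\omega_1$ gives $\omega_2\in\C^+$. Since $-1/m=\omega_2+\int q\,dK$, uniqueness in (\ref{eq:MP}) for $H=\delta_0$ shows that $\tau[(\fb-\omega_2)^{-1}]=m$. By (a), $\fb$ has infinite spectrum. Lemma~\ref{lem:null} now gives $\varphi(\ft)=\pi xg(x)/\Im m$. Finally $\varphi(\ft)=x\varphi(\fs)$, because $\varphi(\fh_x)=0$.
\end{proof}

\begin{lem}\label{lem:had}
Let $\fh,\fc$ be self-adjoint with $\pm\fc\le\phi(\fh)$, where $\phi$ is continuous and strictly positive. Then $\tau\log|\fh+i\fc|\le\frac12\tau\log(\fh^2+\phi(\fh)^2)$.
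\end{lem}

\begin{proof}
The functional $\tau\log|\cdot|$ is additive on products, being the logarithm of the Fuglede--Kadison determinant. Multiplying on both sides by $\phi(\fh)^{-1/2}$, we may assume that $\phi=1$ and $\|\fc\|\le1$. Let $\mathsf r=(\fh^2+1)^{-1/2}$. Since $\tau(\mathsf r^2[\fh,\fc])=0$, Jensen's inequality gives
\[
2\tau\log|(\fh+i\fc)\mathsf r|\le\log\tau[\mathsf r^2(\fh^2+\fc^2)]\le0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:det}
Let Assumption 1$^*$ hold. Let $\bM$ be a non-random complex $p\times p$ matrix, with $\bM=\bM^{\sf T}$ if the entries are real. For $k\le p$ and $c_1,\dots,c_k\in\C$,
\[
\rE\log\Big|\det\Big(\bM+\sum_{l\le k}c_l\bxi_l\bxi_l^*\Big)\Big|\ge\sum_{i\le p-k}\log\sigma_i(\bM)+\sum_{l\le k}\log|c_l|+\log k!-Ck,
\]
where $C$ depends only on the law of $\xi_{11}$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\xi=(\xi_i)$ consist of independent copies of $\Re\xi_{11}$. Let $f(\xi)$ be a real polynomial of degree two whose quadratic part has a symmetric matrix $(a_{ij})$ with $\sum a_{ij}^2=1$. We claim that, for $\delta\le1/2$ and in any dimension,
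\begin{equation}\label{eq:ball}
\rP(|f(\xi)|\le\delta)\le C\delta^{1/8}.
\end{equation}
If some $|a_{ii}|\ge\delta^{1/2}$, conditioning on the other variables gives the bound $C\delta^{1/4}$.

Suppose next that $\sum_{i\ne j}a_{ij}^2\ge\delta$. We decouple as in \citet{CTV06}. There is a set $I$ with $\sum_{i\in I,j\notin I}a_{ij}^2\ge\delta/4$. Let $\xi'$ be $\xi$ with the coordinates outside $I$ resampled. Then $\rP(|f|\le\delta)^2\le\rP(|f(\xi)-f(\xi')|\le2\delta)$. The difference is affine in $(\xi_i)_{i\in I}$, with gradient $w_i=2\sum_{j\notin I}a_{ij}(\xi_j-\xi_j')$. A linear form in the $\xi_i$ with a unit coefficient vector has density at most $\sqrt2$ times the bound for the density of $\xi_i$ \citep{RV15}. So the last probability is at most $C\delta^{1/2}\rE\|w\|^{-1/2}$. The same density bound for each $w_i$, with Jensen's inequality for $s\mapsto s^{-1/4}$, gives $\rE\|w\|^{-1/2}\le C\delta^{-1/4}$. Hence (\ref{eq:ball}) holds.

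In the remaining case, the off-diagonal part of $f$ exceeds $\delta^{1/4}$ in modulus with probability at most $2\delta^{1/2}$. The rest is a constant plus a sum of independent terms $a_{ii}\xi_i^2+b_i\xi_i$. Each term with $a_{ii}\neq0$ falls in a given interval of length $c|a_{ii}|\le\delta^{1/4}$ with probability at most $1/2$, and $\sum a_{ii}^2\ge1/2$. By the Kolmogorov--Rogozin inequality \citep{Ro61}, the sum falls in a given interval of length $4\delta^{1/4}$ with probability at most $C\delta^{1/4}$. This proves (\ref{eq:ball}), and hence $\rE\log|f(\xi)|\ge-C$.

\emph{Step 2.} Let $G$ be a vector of independent standard complex Gaussian variables. For a symmetric matrix, $\rE|\sum a_{ij}G_iG_j|^2=2\sum|a_{ij}|^2$. Let $f_1,f_2,\dots$ be finitely many complex polynomials of degree at most two, with quadratic parts $f_i^\circ$. Apply Step 1 to their real and imaginary parts. Concavity of the logarithm, with weights proportional to the squared norms of the quadratic parts, gives
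\[
\rE\log\sum_i|f_i(\xi)|^2\ge\log\sum_i\rE|f_i^\circ(G)|^2-C .
\]
The determinant $f$ in the lemma has degree at most two in the real coordinates of each $\bxi_l$. Monomials in $G$ are orthogonal, so the last inequality can be applied to $\bxi_1,\dots,\bxi_k$ in turn. This yields
\[
\rE\log|f|^2\ge\log\rE|f^{\rm top}(G)|^2-Ck,
\]
where $f^{\rm top}$ is the part of $f$ of degree exactly two in each $\bxi_l$, and every real coordinate is replaced by an independent standard complex Gaussian variable.

\emph{Step 3.} In the real case, use the Takagi factorization $\bM={\bf V}\bm\Sigma{\bf V}^{\sf T}$, with ${\bf V}$ unitary and $\bm\Sigma$ the diagonal matrix of singular values. In the complex case, use the singular value decomposition, and note that the substitution turns $\bxi_l$ and $\bar\bxi_l$ into independent complex Gaussian vectors of variance $2$. By unitary invariance and the Cauchy--Binet formula, $f^{\rm top}(G)$ has the law of
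\[
\prod_{l\le k}c_l\ \sum_{|I|=k}\det{\bf G}_I\det{\bf G}_I'\prod_{i\notin I}\sigma_i(\bM)
\]
times a constant of modulus at least one. Here ${\bf G}$ is a $p\times k$ standard complex Gaussian matrix, and ${\bf G}_I$ consists of its rows in $I$. The matrix ${\bf G}'$ equals ${\bf G}$ in the real case and is an independent copy in the complex case. Different sets $I$ give orthogonal terms, and $\rE|\det{\bf G}_I\det{\bf G}_I'|^2\ge(k!)^2$. Keeping only $I=\{p-k+1,\dots,p\}$ proves the lemma.
\end{proof}

\end{document}
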